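# A NOTE ON THE GREATEST POSSIBLE SAVINGS FROM MODIFYING A BLOCK REPLACEMENT POLICY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a failure replacement costs at least as much as a planned one. We show that no policy based on ages and failure times saves more than one third of the long-run cost of the best block replacement policy, for any life distribution with finite mean and any nonnegative running costs. The constant is sharp. In the examples that show this, modified block policies approach savings of one third if their age limit may exceed the block interval, and can approach one quarter with an age limit shorter than the interval. For increasing failure rate (IFR) lives without running costs, the greatest possible saving is exactly $1/(3\sqrt3)$, about 19.2%. For IFR lives with nondecreasing running costs, the saving is at most half the ratio of planned to failure replacement cost.

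## INTRODUCTION AND OUTLINE OF THE RESULTS

In [4] Berg and Epstein introduced the modified block replacement policy (MBRP). An item is replaced when it fails, and also at the times $t,2t,\ldots$ if its age then exceeds $b$. The ordinary block replacement policy (BRP) has $b=0$. In [6] they added a running cost that grows with age. For exponential life and linear marginal running cost, they found numerically that the best MBRP saves up to almost 8% of the cost of the best BRP. They anticipated larger savings for IFR lives and steeper running costs. In this note we determine how large the savings over the best BRP can be.

Item lives are independent with distribution function $F$, where $F(0)=0$ and the mean $\mu$ is finite. A failure replacement costs $c_1$ and a planned replacement costs $c_2$. Throughout,

$$c_1\ge c_2>0,\qquad d=c_1-c_2 .$$

An item of age $x$ incurs running costs at a locally integrable rate $a(x)\ge0$. Write $\bar F=1-F$, let $M$ be the renewal function, and put $U=1+M$. We call $F$ IFR if $-\log\bar F$ is convex where it is finite. As usual, this permits a jump at the right end of the support.

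An item that is removed at failure or at age $x$, whichever comes first, has expected service time $L(x)$ and expected cost $K(x)$, where

$$L(x)=\int_0^x\bar F(y)\,dy,\qquad K(x)=c_2+dF(x)+R(x),\qquad R(x)=\int_0^x a(y)\bar F(y)\,dy. \tag{1}$$

By formulas (1′) and (3) of [6], one interval of a BRP has expected cost

$$B(t)=c_2+c_1M(t)+A(t),\qquad A(t)=\int_0^t a(x)\bar F(x)U(t-x)\,dx. \tag{2}$$

The optimal age and block replacement costs per unit time, and the relative saving, are

$$C_A=\inf_{T>0}\frac{K(T)}{L(T)},\qquad C_B=\inf_{t>0}\frac{B(t)}{t},\qquad S=1-\frac{C_A}{C_B}. \tag{3}$$

These infima do not depend on how a tie between a failure and a planned replacement is charged.

No policy costs less than $C_A$, and MBRPs come arbitrarily close to $C_A$ when $b$ is unrestricted (Lemma 1 below). Thus $S$ is the supremum of the savings over all policies, and also over all MBRPs. The stationary age distribution used in [6] is the one that obtains when $b<t$, so we also give an example with that restriction.

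**THEOREM 1:** For every $F$ and $a$ as above, $C_B\le\frac32C_A$; that is, $S\le\frac13$. The constant cannot be lowered, even when $c_1=c_2$, $F$ is uniform, and $a$ is nondecreasing and convex. In the same examples there are MBRPs with $b<t$ whose savings tend to $\frac14$.

**THEOREM 2:** Let $F$ be IFR and $a\equiv0$. Let $C_F=c_1/\mu$ be the cost of replacing at failures only. Then $C_B\le C_F$ and

$$\frac{C_A}{C_F}\ \ge\ 1-\left(1-\frac{2C_B}{3C_F}\right)^{3/2}. \tag{4}$$

For each value of $C_B/C_F$ in $(0,1]$, equality holds for some IFR distribution and some $c_1,c_2$. Moreover,

$$S\le\frac1{3\sqrt3}=0.1924\ldots,$$

with equality in an example having $c_1/c_2=3/2$.

**THEOREM 3:** Let $a$ be nondecreasing and let $\eta=c_2/c_1$.

(a) If $F$ is IFR, then $S\le\eta/2$.

(b) If $F$ is exponential, the maximum of $S$ over all such $a$ is

$$\sigma(\eta)=\max_{T>0}\ \frac{\eta}{T+\eta}\left(1-\frac{T}{e^T-1}\right). \tag{5}$$

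As $\eta\to0$, $\sigma(\eta)/\eta\to\frac12$, so the factor $\frac12$ in (a) cannot be lowered.

Age and block replacement have often been compared (see [2] for numbers of failures and removals, [5] for a rule for choosing between the policies, and [1] and [8] for systems of several units). The work closest to ours is that of Savits [9], who expressed block costs in terms of age costs by the identity (8) below. Combining that identity with Erickson's inequality $U(t)\le2t/L(t)$ [7] gives $C_B\le2C_A$. We know of no earlier sharp bound on the ratio of the two optimal costs.

Erickson's constant 2 is best possible at a prescribed $t$. The main step here is to show that it becomes $3/2$ when the block interval may be chosen anywhere below the replacement age.

## COST IDENTITIES AND A RENEWAL INEQUALITY

We regard a nondecreasing function $W$ on $[0,\infty)$ as a measure with an atom $W(0)$ at the origin. The renewal equation gives

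$$\int_{[0,t]}\bar F(t-y)\,dU(y)=1. \tag{6}$$

Integrating (6), we obtain

$$\int_{[0,t]}L(t-y)\,dU(y)=\int_0^t\bar F(x)U(t-x)\,dx=t. \tag{7}$$

From (1), (2), and (6),

$$B(t)=\int_{[0,t]}K(t-y)\,dU(y). \tag{8}$$

Since $K\ge C_AL$, equations (7) and (8) show that $C_B\ge C_A\ge c_2/\mu>0$.

We shall use Chebyshev's integral inequality several times. If $f$ and $g$ are monotone in opposite directions on an interval $I$, and $\nu$ is a finite measure on $I$, then

$$\nu(I)\int_I fg\,d\nu\le\int_I f\,d\nu\int_I g\,d\nu .$$

The inequality is reversed if they are monotone in the same direction.

By a *policy* we mean a rule that assigns to the $n$th item, at its installation time $s_n$, an age $\tau_n\in(0,\infty]$ at which it will be removed if it has not failed. The choice may depend on the past but not on the life of that item. Its cost is the upper limit of expected cost per unit time. The cost of a MBRP is denoted by $C(b,t)$. The optimality of age replacement is known (see Berg [3]), and we include the short argument for completeness.

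**LEMMA 1:** Every policy costs at least $C_A$. For $b>0$,

$$C(b,t)\le K(b+t)/L(b). \tag{9}$$

Consequently $\inf_{b,t}C(b,t)=C_A$.

**PROOF:** Given the past, the $n$th item has expected cost $K(\tau_n)$ and expected service time $L(\tau_n)$. Fix a horizon $H$. We may assume that finitely many items are installed before $H$, since otherwise the cost is infinite. For these items replace $\tau_n$ by $\min(\tau_n,H-s_n)$. This adds at most one planned replacement to the cost in $[0,H]$, and the service times now sum to $H$. Summing $K\ge C_AL$ over the items shows that the original expected cost in $[0,H]$ is at least $C_AH-c_2$.

Under a MBRP, $b<\tau_n\le b+t$, so

$$K(\tau_n)\le \frac{K(b+t)}{L(b)}\,L(\tau_n).$$

The items installed in $[0,H]$ have total service time at most $H+b+t$. Summation gives (9). Finally, let $t\downarrow0$ with $b+t=T$ fixed. ∎

The next lemma is the source of both constants $1/3$ and $1/(3\sqrt3)$.

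**LEMMA 2:** Let $\kappa,T>0$, $\delta\ge0$, and $0\le w<1$. Put

$$\psi(x)=\frac{L(x)+\delta\bar F(x)}{\kappa},\qquad Q=\max_{0\le x\le T}\int_0^x[1-\psi(y)]\,dy .$$

Suppose that

(i) $\psi$ is continuous, nondecreasing, and concave on $[0,T]$;

(ii) $\kappa U(t)\ge t+w\delta$ for $0\le t\le T$;

(iii) $Q>0$ and $(1-w)^2\delta=2wQ$.

Then $\psi(T)\le(3-w^2)/2$.

**PROOF:** Define $m=2Q/(1-w)^2$ and $h=m(1-w^2)$. By (iii),

$$\delta=wm,\qquad Q=\tfrac12m(1-w)^2. \tag{10}$$

We compare $V=\kappa U$ with

$$V_0(y)=\max(m,\ y+w\delta)=m+(y-h)^+ .$$

The inequality $V\ge V_0$ may fail near the origin, but we first show that it holds on average.

By (6) and (7),

$$\int_{[0,t]}\psi(t-y)\,dV(y)=t+\delta. \tag{11}$$

Let $\xi\in(0,T]$ attain the maximum defining $Q$, so that $\int_0^\xi\psi=\xi-Q>0$. Integrating (11) over $0\le t\le\xi$ and applying Chebyshev's inequality, we get

$$\frac{\xi^2}{2}+\delta\xi=\int_0^\xi\psi(\xi-y)V(y)\,dy\le\frac{\xi-Q}{\xi}\int_0^\xi V(y)\,dy .$$

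By (10), the left side equals $m(\xi-Q)+\frac12[\xi-m(1-w)]^2$. Since $\xi/(\xi-Q)\ge1$ and $m(1-w)\le h$, it follows that

$$\int_0^\xi V\ \ge\ m\xi+\tfrac12[\xi-m(1-w)]^2\ \ge\ m\xi+\tfrac12[(\xi-h)^+]^2=\int_0^\xi V_0 . \tag{12}$$

Now consider $\Delta=V-V_0$ on $[0,T]$. It is nondecreasing for $y\le h$, and by (ii) it is nonnegative for $y\ge h$. Hence the set where $\Delta<0$ is an initial interval. Let $y_0$ be its right endpoint, with $y_0=0$ if the set is empty. Inequality (12) forces $y_0<\xi$. Therefore

$$\Delta(T)\ge0,\qquad \int_0^T\Delta\ \ge\ \int_0^\xi\Delta\ \ge\ 0 .$$

For $0\le y<T$, let $g(y)$ be the left derivative of $\psi$ at $T-y$. By (i), $g$ is nonnegative and nondecreasing, and $\psi(T-y)=\psi(0)+\int_y^Tg$. Since $[g(y)-g(y_0)]\Delta(y)\ge0$, Fubini's theorem gives

$$\int_{[0,T]}\psi(T-y)\,d(V-V_0)(y)=\psi(0)\Delta(T)+\int_0^Tg\Delta\ \ge\ g(y_0)\int_0^T\Delta\ \ge\ 0 .$$

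Together with (11) and the definition of $Q$, this yields

$$T+\delta\ \ge\ \int_{[0,T]}\psi(T-y)\,dV_0(y)=m\psi(T)+\int_0^{(T-h)^+}\psi\ \ge\ m\psi(T)+T-h-Q .$$

Thus $m\psi(T)\le h+\delta+Q=m(3-w^2)/2$. ∎

**COROLLARY:** For every $F$ and every $T>0$,

$$\inf_{0<t\le T}\frac{U(t)}{t}\ \le\ \frac{3}{2L(T)}. \tag{13}$$

**PROOF:** The infimum is at least $1/T$; call it $1/\kappa$. Take $\delta=w=0$ in Lemma 2. Then $\psi=L/\kappa$ satisfies (i), condition (ii) holds by the choice of $\kappa$, and $Q>0$ because $\psi(0)=0$. Hence $L(T)/\kappa\le3/2$. ∎

## BOUNDS ON THE SAVINGS WITH AND WITHOUT RUNNING COSTS

We now prove the inequalities in the three theorems. The assertions of sharpness are proved in the next section.

**PROOF OF THE BOUND IN THEOREM 1:** Since $K$ is nondecreasing, (8) gives $B(t)\le K(T)U(t)$ for $t\le T$. By (13), $C_B\le\frac32K(T)/L(T)$ for every $T$. ∎

For the other two theorems we use the following property of an IFR distribution. On any interval $[0,T]$ with $\bar F(T)>0$, it has a density $r\bar F$, where the failure rate $r$ is bounded and nondecreasing.

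**PROOF OF THE BOUNDS IN THEOREM 2:** The elementary renewal theorem gives $B(t)/t\to C_F$, so $C_B\le C_F$. Choose the monetary unit so that $C_B=1$, and put

$$\beta=\frac{C_B}{C_F}=\frac{\mu}{c_1}\le1,\qquad \varphi(\ell)=1-\left(1-\tfrac23\ell\right)^{3/2}\quad(0\le\ell\le1).$$

The function $\varphi$ is concave, with $\varphi(0)=0$ and $\varphi'(0)=1$. Hence $\varphi(\ell)/\ell$ is nonincreasing and at most 1. To prove (4) we must show that

$$K(T_0)/L(T_0)\ge\varphi(\beta)/\beta \tag{14}$$

for every $T_0>0$.

We may assume that $K(T_0)<L(T_0)$. Since $K=c_1-d\bar F$, this says that $\ell+u>1$, where

$$\ell=L(T_0)/c_1\le\beta,\qquad u=d\bar F(T_0)/c_1 .$$

In particular $u>0$, so that $d>0$ and $\bar F(T_0)>0$. For $0<w\le1$ define

$$\psi_w(x)=\frac{L(x)+(d/w)\bar F(x)}{c_1},\qquad Q(w)=\int_0^{T_0}[1-\psi_w(x)]^+\,dx .$$

The function $Q(w)$ is continuous and bounded. Also $Q(1)>0$, because $\psi_1(0)=d/c_1<1$. By the intermediate value theorem there is a $w\in(0,1)$ such that

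$$(1-w)^2d=2w^2Q(w). \tag{15}$$

Fix this $w$, and note that $Q(w)>0$.

Almost everywhere on $[0,T_0]$,

$$\psi_w'(x)=\frac{\bar F(x)}{c_1}\left[1-\frac{d}{w}\,r(x)\right].$$

The bracket is nonincreasing. While it is nonnegative, its product with $\bar F$ is also nonincreasing. Hence there is a $T\in[0,T_0]$ such that $\psi_w$ is nondecreasing and concave on $[0,T]$ and nonincreasing on $[T,T_0]$.

On $[T,T_0]$ we have $\psi_w\ge\psi_w(T_0)=\ell+u/w>1$. Consequently

$$Q(w)=\int_0^T(1-\psi_w)^+=\max_{0\le x\le T}\int_0^x(1-\psi_w),$$

and in particular $T>0$.

We can now apply Lemma 2 with $\kappa=c_1$ and $\delta=d/w$. Condition (ii) holds because $c_1U(t)=B(t)+d\ge t+d$, and (iii) follows from (15). We obtain

$$\ell+u/w\le\psi_w(T)\le(3-w^2)/2 .$$

With $z=(1-\frac23\ell)^{1/2}$, this gives

$$u\le\tfrac12w(3z^2-w^2)=z^3-\tfrac12(w-z)^2(w+2z)\le z^3 .$$

Therefore

$$\frac{K(T_0)}{L(T_0)}=\frac{1-u}{\ell}\ge\frac{\varphi(\ell)}{\ell}\ge\frac{\varphi(\beta)}{\beta},$$

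which is (14). Finally, $C_A/C_B\ge\varphi(\beta)/\beta\ge\varphi(1)=1-1/(3\sqrt3)$. ∎

**PROOF OF THE BOUNDS IN THEOREM 3:** The infimum defining $C_A$ may be restricted to ages $T$ with $\bar F(T)>0$. Indeed, $K$ is nondecreasing, while $L$ is continuous and is constant beyond the support. Fix such a $T$ and put

$$\gamma=\inf_{0<t\le T}\frac{c_2+c_1M(t)}{t}.$$

For $t\le T$, apply Chebyshev's inequality on $[0,T]$, with weight $\bar F(x)\,dx$, to $a(x)$ and $U(t-x)\mathbf 1_{\{x\le t\}}$. By (7),

$$A(t)/t\le R(T)/L(T). \tag{16}$$

Hence $C_B\le\gamma+R(T)/L(T)$. To prove $S\le\theta$, where $0\le\theta\le1$, it therefore suffices to show for each such $T$ that

$$\frac{c_2+dF(T)}{L(T)}\ge(1-\theta)\gamma. \tag{17}$$

(a) Put $v=c_2/(\gamma T)$, so that $0<v\le1$. Taking $t=T$ and $r$ in place of $a$ in (16), we obtain the inequality $M(T)/T\le F(T)/L(T)$ of Barlow and Proschan [2]. Since $c_1M(T)\ge\gamma T-c_2$,

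$$\frac{d\,F(T)}{L(T)}\ge\gamma(1-\eta)(1-v). \tag{18}$$

Next, $M(y)\ge(\gamma/c_1)(y-vT)^+$ for $y\le T$. Using (7), and then Chebyshev's inequality for two nonincreasing functions, we find

$$T-L(T)=\int_0^T\bar F(x)M(T-x)\,dx\ \ge\ \frac{L(T)}{T}\int_0^TM(y)\,dy\ \ge\ \frac{\gamma\,TL(T)(1-v)^2}{2c_1}.$$

Multiplication by $c_2/[TL(T)]$ gives

$$\frac{c_2}{L(T)}\ge\gamma\left[v+\tfrac12\eta(1-v)^2\right]. \tag{19}$$

The right sides of (18) and (19) sum to $\gamma[1-\frac12\eta(1-v^2)]$. Thus (17) holds with $\theta=\eta/2$.

(b) Choose the time unit so that $\bar F(x)=e^{-x}$. Then $M(t)=t$, and

$$\gamma=c_1+\frac{c_2}{T},\qquad \frac{c_2+dF(T)}{L(T)}=c_1+\frac{c_2}{e^T-1}. \tag{20}$$

The ratio of the second quantity to the first is 1 minus the expression maximized in (5). That expression is positive and tends to zero as $T\to0$ and as $T\to\infty$, so its maximum exists. Thus (17) holds with $\theta=\sigma(\eta)$. ∎

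## EXAMPLES SHOWING THAT THE BOUNDS ARE SHARP

A lower bound on $C_B$ must cover block intervals of every length. The following lemma disposes of the long ones.

**LEMMA 3:** If $B(t)\ge t$ for $t<T$ and $K(t)\ge L(t)$ for $t\ge T$, then $B(t)\ge t$ for all $t$.

**PROOF:** By (7) and (8), $D(t)=t-B(t)$ satisfies the renewal equation

$$D(t)=L(t)-K(t)+\int_{[0,t]}D(t-x)\,dF(x).$$

The hypotheses give $D^+(t)\le\int_{[0,t]}D^+(t-x)\,dF(x)$ for every $t$. Also $D^+(t)\le t$. Iterating, we get $D^+(t)\le tF^{(n)}(t)$, where $F^{(n)}$ is the $n$-fold convolution. The right side tends to zero as $n\to\infty$. ∎

**EXAMPLE 1 (Theorem 1):** Let $c_1=c_2=1$ and let item life be uniform on $[1,2]$. For $0<\varepsilon<\frac12$ take

$$a(x)=3\varepsilon^{-3}(x-2+\varepsilon)^+ .$$

For $t<2$ we have $B(t)\ge U(t)=\max(1,t)$, and $B(1)=1$. Moreover,

$$R(2)=3\varepsilon^{-3}\int_0^\varepsilon y(\varepsilon-y)\,dy=\tfrac12,$$

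so $K(t)=\frac32=L(t)$ for $t\ge2$. By Lemma 3, $C_B=1$.

Since $K(2-\varepsilon)=1$ and $L(2-y)=\frac12(3-y^2)$ for $0\le y\le1$, Lemma 1 gives

$$C_A\le C(2-2\varepsilon,\ \varepsilon)\le\frac{2}{3-4\varepsilon^2}.$$

The saving therefore tends to $\frac13$ as $\varepsilon\to0$. Already at $\varepsilon=0.1$, the MBRP with $b=1.8$ and $t=0.1$ saves more than 32%.

For a MBRP with $b<t$, take $t=\frac32$ and $b=\frac12-\varepsilon$. No item passes age $2-\varepsilon$, so there are no running costs. Suppose that an interval begins with an item of age $x\in[0,b]$. Since $x<1$, its life $X$ is still uniform on $[1,2]$. Hence $Y=x+\frac32-X$ is uniform on $[x-\frac12,\,x+\frac12]$. There are three cases.

- If $Y<0$, the item survives and is replaced at the end of the interval.
- If $0\le Y\le b$, the item fails. Its successor has age $Y$ at the end of the interval and is kept.
- If $Y>b$, the item fails and its successor is replaced at the end of the interval.

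A successor cannot fail within the interval, because $Y<1$. Only the last case involves two replacements, and it has probability $x+\varepsilon$. Whatever the value of $x$, the age at the start of the next interval has mean $\int_0^by\,dy=b^2/2$. Consequently

$$C(b,t)=\tfrac23\left(1+\varepsilon+\tfrac12b^2\right),$$

which tends to $\frac34$ as $\varepsilon\to0$. This completes the proof of Theorem 1.

**EXAMPLE 2 (Theorem 2):** Given $\beta\in(0,1]$, put

$$q=\sqrt{1-\tfrac23\beta},\qquad c_2=1,\qquad c_1=\frac{1}{1-q^2}=\frac{3}{2\beta},\qquad T=1+\frac1{1+q}.$$

Let $a\equiv0$. Take $F(x)=(x-1)^+/c_1$ for $x<T$, and place the remaining mass, which is $q$, at $T$. This distribution is IFR, and

$$\mu=T-\tfrac12(T-1)(1-q)=\tfrac32 .$$

Since $T<2$, for $t<T$ we have $M(t)=F(t)$ and $B(t)=\max(1,t)$. For $t\ge T$ we have $K(t)=c_1\ge\frac32=L(t)$. By Lemma 3, $C_B=1$, and so $C_B/C_F=\beta$.

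Let the replacement age increase to $T$. Since $d/c_1=q^2$,

$$\frac{C_A}{C_F}\le\frac{c_1-dq}{c_1}=1-q^3 .$$

Thus equality holds in (4). For $\beta=1$ we have $c_1/c_2=\frac32$ and $S=q^3=1/(3\sqrt3)$. This completes the proof of Theorem 2.

The constant $1/(3\sqrt3)$ is also the supremum over continuous IFR distributions. To see this, replace the life $X$ by $\min(X,Z)$, where $Z$ is independent and uniform on $[T-\varepsilon,T]$. The new distribution is continuous and IFR. Shortening the lives cannot decrease $M$ or $C_B$, and the cost of replacement at age $T-\varepsilon$ is unchanged.

**EXAMPLE 3 (Theorem 3):** Let $\bar F(x)=e^{-x}$ and let $T$ attain the maximum in (5). Take $a(x)=0$ for $x<T$ and $a(x)=c_2e^T/T$ for $x\ge T$. From (2) and (7), $A(t)=(c_2/T)(t-T)^+$, so that

$$B(t)=c_1t+c_2\max(1,t/T),\qquad C_B=c_1+c_2/T .$$

Since $R(T)=0$, equation (20) gives $C_A\le c_1+c_2/(e^T-1)$. Hence $S=\sigma(\eta)$.

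Substituting $T=\sqrt\eta$ in (5) gives $\sigma(\eta)\ge\eta[\frac12-O(\sqrt\eta)]$, while $\sigma(\eta)\le\eta/2$ by part (a). This completes the proof of Theorem 3.

**EXAMPLE 4:** The IFR assumption cannot be dropped from (4). Let item life equal $1$ with probability $\frac14$ and $\frac94$ with probability $\frac34$. Take $c_1=4$, $c_2=1$, and $a\equiv0$. Then $\mu=\frac{31}{16}$, and $B(t)$ takes the values $1$, $2$, and $\frac94$ on $[0,1)$, $[1,2)$, and $[2,\frac94)$, respectively. Lemma 3 gives $C_B=1$, so $C_B/C_F=\frac{31}{64}$. Replacement just before age $\frac94$ shows that $C_A/C_F\le\frac7{16}=0.4375$, whereas the right side of (4) exceeds $0.442$.

We return finally to the case $c_1=c_2$, in which Berg and Epstein observed savings of almost 8%. With $b$ unrestricted, steeper running costs alone raise the attainable saving to $\sigma(1)\approx23.0\%$. Allowing IFR lives as well raises its supremum to one third, and no other life distribution, running cost, or policy raises it further.

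Two questions are not settled here. If the MBRP is confined to $b<t$, we have shown only that the supremum of its savings lies between $\frac14$ and $\frac13$. In the absence of running costs, we do not know whether $S\le1/(3\sqrt3)$ remains true for distributions that are not IFR.
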